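# Sequential Estimation of a Regression Function from Dependent Regressors When the Noise Spectrum Has Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function of Hölder smoothness $\beta\ge1$ is to be estimated at a point with mean square error at most $\varepsilon^2$. The noise is stationary, is independent of the scalar regressors, and has a known bounded spectral density. We ask whether, for a given noise, dependent regressors are as good as independent ones.

Suppose the regressors lie in $[0,1]$ and their conditional densities given the past lie between positive constants $c_x<1<C_x$. For Gaussian ARMA noise whose moving average part has unit roots of maximal multiplicity $a\ge1$, the minimax expected duration of observations is shown to have order $\varepsilon^{-2-2/((2a+1)\beta)}$. This is polynomially shorter than the classical duration $\varepsilon^{-2-1/\beta}$. It is polynomially longer than for independent uniform regressors, however close $c_x$ and $C_x$ are to one. If the regressors may leave $[0,1]$, the classical duration is needed for every non-deterministic Gaussian noise.

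**Keywords:** Non-parametric regression; Dependent regressors; Sequential approach; Guaranteed accuracy; Non-invertible moving average; Noise shaping.

**Subject Classifications:** 62G08; 62L12; 62M10; 62C20.

## 1. INTRODUCTION

We study estimation of the value $f(x^0)$ from pairs $(x_t,Y_t)$ obeying

$$Y_t=f(x_t)+\delta_t,\qquad t\ge1.\tag{1.1}$$

The regressors $X=(x_t)$ and the noise $\Delta=(\delta_t)$ are independent of each other, but each is serially dependent. The mean square error (MSE) must not exceed a given $\varepsilon^2$, and the expected duration of observations should be small.

Politis and Vasiliev (2013) obtained guaranteed accuracy by stopping a Nadaraya–Watson estimator. In place of stationarity or mixing of $X$, they assumed that the conditional density of $x_t$ given the past is smooth and is bounded above and below at $x^0$. With enough smoothness of these densities they recovered the rate known for independent data, up to a logarithm in the case of autoregressive noise. For a function of smoothness $\beta$, that rate corresponds to the duration $\varepsilon^{-2-1/\beta}$.

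Their comparison is with independent regressors and independent noise together. It leaves open the following question: *if the noise process is held fixed, are two-sided bounds on the conditional densities as good as independence of the regressors?* We show that the answer is negative already for ARMA noise, and we find the rate that these bounds do guarantee.

Several lines of work exploit correlation in the noise. For random regressors, prewhitening by pilot residuals reduces the constant in the asymptotic variance and keeps the usual rate; see Xiao et al. (2003), Su and Ullah (2006) and Linton and Mammen (2008). For equidistant designs, antipersistent noise gives faster rates; see Beran and Feng (2002), Feng and Beran (2013) and Caron et al. (2020). There, neighbours in time are also neighbours in space, which is not so here. Random designs with long memory noise are treated by Yang (2001) and Kulik and Lorek (2011). We know of no earlier minimax result for dependent random regressors and a noise spectrum with zeros.

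Our results are simplest for Lipschitz $f$ and $\delta_t=\eta_t\pm\eta_{t-1}$, with $\eta_t$ independent standard normal.

| Regressors | Minimax expected duration |
|---|---|
| independent and uniform on $[0,1]$ | $O(\varepsilon^{-27/11})$ |
| in $[0,1]$, conditional densities between $0.99$ and $1.01$ | $\asymp\varepsilon^{-8/3}$ |
| the same bounds on $[0,1]$, values outside $[0,1]$ allowed | $\asymp\varepsilon^{-3}$ |

The mechanism is as follows. A local change of $f$ adds a pulse to the observations at every visit of $X$ to a neighbourhood of $x^0$. A pulse has a flat spectrum, so it is easy to detect at frequencies where the noise vanishes. Dependent regressors can follow each visit with a slight preference for remote points at which $f$ has also been changed a little. This removes the energy of the pulse from exactly those frequencies.

The idea of moving energy out of a frequency band by feedback is borrowed from sigma-delta quantization; see Daubechies and DeVore (2003). Here the feedback may be much weaker than the disturbance that it has to shape. Lemma 7.2 overcomes this difficulty without logarithmic loss.

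Section 2 lists the assumptions. Section 3 defines a sequential plan and bounds its duration. Section 4 gives the lower bounds, Section 5 contains examples, and Section 6 concludes. The proofs are collected in Section 7.

## 2. PROBLEM SET-UP AND BASIC ASSUMPTIONS

Write $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\lambda)\,d\lambda$, and $\hat v(\lambda)=\sum_t v_te^{\mathrm it\lambda}$ for a sequence $v$. Distances between frequencies are taken modulo $2\pi$. Fix $x^0\in(0,1)$.

**Assumption (f):** The function $f$ belongs to the known class $\mathcal H$ of functions on $\mathbb R$ such that

$$|f^{(k)}(x^0)|\le M\quad(0\le k\le p),\qquad |f^{(p)}(x)-f^{(p)}(y)|\le M|x-y|^{\gamma}.$$

Here $M>0$, $p\ge0$ is an integer, $\gamma\in(0,1]$ and $\beta=p+\gamma\ge1$.

**Assumption (Δ):** The noise is independent of $X$, has mean zero, and satisfies $E\delta_t\delta_{t+k}=\langle e^{\mathrm ik\lambda}S\rangle$ with a known bounded spectral density $S$.

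A *design* is a law of $X$ that does not depend on $f$. Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$, and let $\phi_t$ be the conditional density of $x_t$ given $\mathcal F_{t-1}$. Fix $0<c_x<1<C_x$ and consider the inequalities

$$c_x\le\phi_t(x)\le C_x,\qquad t\ge1.\tag{2.1}$$

We use three classes of designs, $\mathcal X_{\rm iid}\subset\mathcal X\subset\mathcal X_{\rm loc}$:

- In $\mathcal X_{\rm iid}$ the regressors are independent and uniform on $[0,1]$.
- In $\mathcal X$ they take values in $[0,1]$, and (2.1) holds on $[0,1]$.
- In $\mathcal X_{\rm loc}$ they take values in $\mathbb R$, and (2.1) holds on a fixed neighbourhood of $x^0$ contained in $[0,1]$.

Assumption (X) of Politis and Vasiliev (2013) places a design in a class of the last type.

For exact orders on $\mathcal X$ we need some regularity at the zeros of $S$.

**Assumption (S):** There are a finite set of frequencies $Z=-Z$, a point $\lambda_0\in Z$, an integer $m\ge1$ and a non-decreasing function $\Phi:(0,\infty)\to(0,\infty)$ with $\Phi(2u)\le4^m\Phi(u)$, such that for some $c,C>0$

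$$c\,\Phi(\operatorname{dist}(\lambda,Z))\le S(\lambda)\le C\,\Phi(\operatorname{dist}(\lambda,\lambda_0))\quad\text{a.e.}$$

Every non-degenerate stationary ARMA process satisfies this assumption (see Section 5.1).

A *sequential plan* consists of an a.s. finite stopping time $\tau\ge1$ of the observations and an estimator based on the data up to $\tau$. For a class $\mathcal C$ of designs put

$$T(\varepsilon,\mathcal C)=\inf\ \sup E\tau .$$

The supremum is over $f\in\mathcal H$ and designs in $\mathcal C$. The infimum is over plans whose MSE is at most $\varepsilon^2$ for all these functions and designs.

Throughout, $\varepsilon$ is sufficiently small and

$$h=\varepsilon^{1/\beta}.$$

Positive constants $c,C$ may change from line to line. They depend on the classes and on $S$, but not on $\varepsilon$.

## 3. ESTIMATION WITH GUARANTEED ACCURACY

### 3.1. Sequential Estimation Procedure

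For $w\in\mathbb R^N$ define

$$R_N(w)=\sup_{f\in\mathcal H}\Big(\sum_{t=1}^Nw_tf(x_t)-f(x^0)\Big)^2+\langle|\hat w|^2S\rangle,\qquad R_N=\inf_wR_N(w).$$

These quantities depend only on the regressors. Since $R_N(w)$ is continuous in $w$, the infimum may be taken over rational vectors. We enumerate these once and for all.

**Definition 3.1.** The plan $(\tau_\varepsilon,f^*_\varepsilon)$ is given by

$$\tau_\varepsilon=\inf\{N\ge1:R_N<\varepsilon^2\},\qquad f_\varepsilon^*=\sum_{t=1}^{\tau_\varepsilon}w_t^*Y_t,$$

where $w^*$ is the first rational vector with $R_{\tau_\varepsilon}(w^*)<\varepsilon^2$.

Both ingredients are classical. For minimax linear weights see Sacks and Ylvisaker (1978) and Donoho (1994). For stopping at a prescribed level of observed information see Borisov and Konev (1977). What is new is the bound on the duration, which involves the function

$$V(h)=\inf_\psi\big\{\langle|\hat\psi|^2S\rangle+h\|\psi\|_1^2\big\}.\tag{3.1}$$

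The infimum is over real sequences $(\psi_k)_{k\in\mathbb Z}$ with $\psi_0=1$ and $\psi_k=0$ for $|k|>1/h$.

**Theorem 3.1.** *Let Assumptions (f) and (Δ) hold.*

1. *For every design in $\mathcal X$,*
$$E(f_\varepsilon^*-f(x^0))^2\le\varepsilon^2,\qquad P(\tau_\varepsilon>jn_\varepsilon)\le2^{-j}\quad(j\ge1),$$
*where $n_\varepsilon=\lceil CV(h)/(h\varepsilon^2)\rceil$. In particular, $E\tau_\varepsilon\le2n_\varepsilon$.*

2. *For every design in $\mathcal X_{\rm loc}$, the same holds with $n_\varepsilon=\lceil C/(h\varepsilon^2)\rceil$.*

**Remark 3.1.** The plan does not use $c_x$ or $C_x$. The theorem requires neither Gaussian noise nor smooth conditional densities.

### 3.2. Filter Choice

The first term in (3.1) is the error of a linear interpolation of $\delta_t$ from its past and future. By the formula of Kolmogorov (1941), its infimum over all finitely supported $\psi$ with $\psi_0=1$ equals $\langle1/S\rangle^{-1}$. Hence

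$$V(h)\downarrow\langle1/S\rangle^{-1}\quad\text{as }h\downarrow0.\tag{3.2}$$

When this limit is zero, the $\ell_1$ penalty determines how fast it is approached. Under Assumption (S), put

$$J(L)=\int_{1/L}^{\pi}\frac{du}{\Phi(u)},\qquad L\ge1.$$

For small $h$, let $L(h)$ be the unique solution of

$$hL^2J(L)=1.\tag{3.3}$$

Note that $1\le L(h)\le Ch^{-1/2}$.

**Proposition 3.1.** *Under Assumption (S), $V(h)\le ChL(h)^2$ for all small $h$.*

## 4. LOWER BOUNDS FOR THE DURATION OF OBSERVATIONS

### 4.1. Regressors on an Interval

Our main result states that the plan of Section 3 has the best possible order.

**Theorem 4.1.** *Let Assumptions (f), (Δ) and (S) hold, and let the noise be Gaussian. Then, for any $0<c_x<1<C_x$,*

$$T(\varepsilon,\mathcal X)\asymp\frac{L(\varepsilon^{1/\beta})^2}{\varepsilon^2}.$$

**Remark 4.1.** For each $\varepsilon$ the lower bound uses a single design, so it remains valid when the statistician knows the design. The conditional densities of this design equal one near $x^0$, and their derivatives of each order are uniformly bounded on $[0,1]$. Smoothness assumptions on the conditional densities therefore cannot improve the order.

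Without Assumption (S), one can still decide whether the classical duration can be shortened.

**Proposition 4.1.** *Let Assumptions (f) and (Δ) hold, and let the noise be Gaussian. Then $T(\varepsilon,\mathcal X)=o(\varepsilon^{-2-1/\beta})$ if and only if $\langle1/S\rangle=\infty$.*

### 4.2. Regressors on the Line

If the regressors may leave the interval, the gain disappears for every Gaussian noise with a positive one-step prediction error.

**Theorem 4.2.** *Let Assumptions (f) and (Δ) hold, and let the noise be Gaussian with $\langle\log S\rangle>-\infty$. Then*

$$T(\varepsilon,\mathcal X_{\rm loc})\asymp\varepsilon^{-2-1/\beta}.$$

*The lower bound is given by designs that satisfy (2.1) on all of $[0,1]$ and have $\sup_tEx_t^2\le C$. The derivatives of each order of their conditional densities are bounded on $\mathbb R$, uniformly in $t$ and $\varepsilon$.*

**Remark 4.2.** These designs satisfy Assumption (X) of Politis and Vasiliev (2013) for every order of smoothness, with constants free of $\varepsilon$. Thus that assumption alone cannot guarantee a duration of smaller order than $\varepsilon^{-2-1/\beta}$ for any of the noises in Theorem 4.2.

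## 5. EXAMPLES

### 5.1. ARMA and Fractionally Differenced Noise

Consider ARMA noise whose moving average polynomial has roots on the unit circle. Let $Z$ be the set of their arguments, let $a$ be their maximal multiplicity, and let $\lambda_0$ correspond to a root of that multiplicity. Then Assumption (S) holds with $\Phi(u)=u^{2a}$. If there are no such roots, take $Z=\{0\}$ and $a=0$. Fractional differencing, $S(\lambda)=|1-e^{\mathrm i\lambda}|^{2a}$, gives the same $\Phi$ for every real $a\ge0$.

For Gaussian noise of these types, (3.3) and Theorem 4.1 yield

$$T(\varepsilon,\mathcal X)\asymp\begin{cases}\varepsilon^{-2-1/\beta},&a<1/2,\\[2pt] \varepsilon^{-2-1/\beta}/\log(1/\varepsilon),&a=1/2,\\[2pt] \varepsilon^{-\chi},\quad\chi=2+\dfrac{2}{(2a+1)\beta},&a>1/2.\end{cases}$$

The usual duration in dimension $d$ is $\varepsilon^{-2-d/\beta}$. So for $a>1/2$ the problem behaves as if the regressor had dimension $2/(2a+1)$.

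For $a>1/2$ and a fixed sample size $N$, the minimax MSE over $\mathcal H$ and $\mathcal X$ has order $N^{-2/\chi}$. The lower bound follows by taking $\tau=N$. For the upper bound, use weights with $R_N(w)\le R_N+1/N$. We have $R_N\le M^2$, and for all small $\varepsilon$

$$P(R_N\ge\varepsilon^2)=P(\tau_\varepsilon>N)\le2\exp(-cN\varepsilon^{\chi}).$$

Integration gives $ER_N\le CN^{-2/\chi}$.

### 5.2. Comparison with Independent Regressors

**Proposition 5.1.** *Let Assumptions (f), (Δ) and (S) hold with $\Phi(u)=u^{2a}$, $a>1/2$, and put $\nu=(2a-1)/(2a+1)$. Then $T(\varepsilon,\mathcal X_{\rm iid})\le C\varepsilon^{-\chi_0}$, where*

$$\chi_0=\max\Big\{2,\ \frac{(2\beta+1)^2}{\beta(2\beta+1+2\beta\nu)}\Big\}<\chi .$$

We do not claim that $\chi_0$ is optimal. It suffices to show that, for such Gaussian noise, dependence of the regressors costs a power of $1/\varepsilon$.

## 6. CONCLUSION

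For Gaussian ARMA noise and $\beta\ge1$, two-sided bounds on the conditional densities on $[0,1]$ guarantee the same order of duration as independence exactly when the moving average part has no unit root. In the presence of unit roots the minimax order is $\varepsilon^{-\chi}$, and a stopped linear estimator attains it. If the regressors may leave the interval, the order returns to the classical one.

Our least favourable designs depend on $\varepsilon$ and are not claimed to be stationary. We have not treated sharp constants, smoothness below one, an unknown spectrum, or regressors that depend on the noise.

## 7. APPENDIX

We use one standard exponential bound. Let $\eta_t$ be real martingale differences with $|\eta_t|\le d$, whose conditional variances sum to at most a constant $s$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$E\exp\Big(\theta\sum_t\eta_t\Big)\le\exp(\theta^2s)\qquad\text{if }|\theta|d\le1.\tag{7.1}$$

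Let $P$ be the vector of orthonormal Legendre polynomials of degrees $0,\dots,p$ on $[0,1]$. For an interval $Q$, put $P_Q(x)=P((x-\inf Q)/|Q|)\mathbf 1_Q(x)$.

### 7.1. Proof of Theorem 3.1

Given $X$, the time $\tau_\varepsilon$ and the weights $w^*$ are fixed. Hence the conditional MSE is below $\varepsilon^2$ whenever $\tau_\varepsilon<\infty$.

It is enough to find $N\le n_\varepsilon$ such that

$$P(R_N<\varepsilon^2)\ge1/2\tag{7.2}$$

for every design in the class. Indeed, given $\mathcal F_{jN}$, the later regressors again form a design in the class, and the noise covariance is shift invariant. Using weights supported on $(jN,(j+1)N]$, we get $P(\tau_\varepsilon>jN)\le2^{-j}$ by induction.

We first prove (7.2) for $\mathcal X$.

*Parameters.* Choose $\psi$ for which the expression in (3.1) is at most $2V(h)$, and put $\Lambda=\|\psi\|_1$. Since $V(h)\le\langle S\rangle+h$, we have $1\le\Lambda\le Ch^{-1/2}$.

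Let $\kappa\in(0,1)$ be a small constant and $K\ge4/\kappa$ a large one, and put $n=\lceil KV(h)/(h\varepsilon^2)\rceil$. Let $U$ be the interval of length $\kappa h$ centred at $x^0$. Partition $[0,1]$ into cells of equal length $\rho\in[\kappa h/(2\Lambda),\kappa h/\Lambda]$. Because $\beta\ge1$, we have $\varepsilon^2\le h^2$, and so

$$nh\rho\ge K\kappa\Lambda/4\ge1.\tag{7.3}$$

Put $r=\lfloor1/h\rfloor$, $I=\{r+1,\dots,r+n\}$ and $N=n+2r\le3n$.

*Local polynomial weights.* For $Q$ equal to $U$ or to a cell, let

$$G_Q=\sum_{t\in I}P_Q(x_t)P_Q(x_t)^\top .$$

The compensator of $G_Q$ has its eigenvalues between $c_xn|Q|$ and $C_xn|Q|$. Each entry of the martingale part has bounded increments and total conditional variance at most $Cn|Q|$.

Let $\Omega$ be the event that every $G_Q$ has its eigenvalues between $c_xn|Q|/2$ and $2C_xn|Q|$. By (7.3), $n|Q|\ge1/h$. Hence (7.1) and a union bound give, for small $\varepsilon$,

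$$P(\Omega^c)\le C\kappa^{-1}h^{-3/2}e^{-c/h}\le1/4.$$

On $\Omega$, define $W_t^Q(x)=P_Q(x)^\top G_Q^{-1}P_Q(x_t)$ for $x\in Q$ and $t\in I$. These weights reproduce polynomials of degree at most $p$, and at most $2C_xn|Q|$ of them are non-zero. The sum of their squares equals $P_Q(x)^\top G_Q^{-1}P_Q(x)$. By the Cauchy–Schwarz inequality and Taylor's formula,

$$\sum_tW_t^Q(x)^2\le\frac C{n|Q|},\qquad\sum_t|W_t^Q(x)|\le C,\qquad\Big|\sum_tW_t^Q(x)f(x_t)-f(x)\Big|\le C|Q|^\beta.\tag{7.4}$$

These constants do not depend on $\kappa$ or $K$.

*A linear estimator.* Let $Q(x)$ be the cell containing $x$. Put $\omega_t=W^U_t(x^0)$ and $\tilde f(x)=\sum_{s\in I}W_s^{Q(x)}(x)Y_s$. Consider the two-sided prewhitening estimator

$$\bar f=\sum_{t\in I}\omega_t\Big[Y_t+\sum_{k\ne0}\psi_k\big(Y_{t+k}-\tilde f(x_{t+k})\big)\Big].$$

It is linear in $Y_1,\dots,Y_N$. By (7.4), its conditional bias is at most

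$$C\big((\kappa h)^\beta+\Lambda\rho^\beta\big)\le C\kappa\varepsilon$$

uniformly over $\mathcal H$. Fix $\kappa$ so that this is at most $\varepsilon/2$. From now on constants may depend on $\kappa$, but not on $K$.

The noise in $\bar f$ equals $D_1-D_2$, where

$$D_1=\sum_{t\in I}\omega_t\sum_k\psi_k\delta_{t+k},\qquad D_2=\sum_{k\neq0}\psi_k\sum_{s\in I}w_s^{(k)}\delta_s,\qquad w_s^{(k)}=\sum_{t\in I}\omega_tW_s^{Q(x_{t+k})}(x_{t+k}).$$

*The term $D_1$.* Its conditional variance is $\langle|\hat\omega|^2|\hat\psi|^2S\rangle$. On $\Omega$, the sequence $\omega$ is a linear combination of the $p+1$ coordinate sequences of $(P_U(x_t))_{t\in I}$, with coefficients bounded by $C/(nh)$.

Split each coordinate sequence as $\xi'+\xi''$, where $\xi'$ is a martingale difference sequence and $\xi''$ is predictable. Then $E|\hat\xi'(\lambda)|^2\le Cnh$ for every $\lambda$, and $\|\xi''\|_2^2\le Cnh^2$. Since $|\hat\psi|\le\Lambda$,

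$$E\big[\operatorname{Var}(D_1|X);\Omega\big]\le\frac C{nh}\big(\langle|\hat\psi|^2S\rangle+h\Lambda^2\big).\tag{7.5}$$

*The term $D_2$.* Fix $k\ne0$, and for each cell let $n_Q=\#\{t\in I:x_t\in U,\ x_{t+k}\in Q\}$. The restriction of $w^{(k)}$ to $\{s:x_s\in Q\}$ is a sum of $n_Q$ vectors, each of Euclidean norm at most $C(nh)^{-1}(n\rho)^{-1/2}$. Therefore

$$\|w^{(k)}\|_2^2\le\frac{C}{(nh)^2n\rho}\sum_Qn_Q^2 .$$

The last sum counts the pairs $(t,t')$ such that $x_t,x_{t'}\in U$ and $x_{t+k},x_{t'+k}$ lie in a common cell. The pairs with $t=t'$ contribute at most $Cnh$ in expectation.

For $t\ne t'$, the distinct regressors involved have a joint density bounded by $C_x^4$, by iterated conditioning. One of the indices $t+k$, $t'+k$ differs from the other three indices. Integrating first over the corresponding variable shows that the event has probability at most $Ch^2\rho$.

By (7.3), it follows that $E\sum_Qn_Q^2\le Cn^2h^2\rho$. Thus $E[\|w^{(k)}\|_2^2;\Omega]\le C/n$. Boundedness of $S$ and Minkowski's inequality now give

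$$E\big[\operatorname{Var}(D_2|X);\Omega\big]\le C\Lambda^2/n.\tag{7.6}$$

Together, (7.5) and (7.6) yield

$$E[\operatorname{Var}(\bar f|X);\Omega]\le CV(h)/(nh)\le C\varepsilon^2/K.$$

Take $K$ large. By Markov's inequality, with probability at least $1/2$ the event $\Omega$ occurs and the conditional variance is at most $\varepsilon^2/2$. This proves (7.2) and assertion 1.

For assertion 2, take $\psi_k=\mathbf 1\{k=0\}$ and $n=\lceil K/(h\varepsilon^2)\rceil$. Then the cells, the pilot $\tilde f$ and the term $D_2$ are absent, and the rest of the argument uses (2.1) only on $U$. ∎

### 7.2. Proof of Proposition 3.1

Let $L=L(h)$. Choose an even $C^\infty$ function $\Psi$ supported in $[-1,1]$ with $\Psi(0)=1$. For integers $0\le j\le\log_2L$, put $\psi_k^{(j)}=\Psi(2^{-j}k)$ and $\Phi_j=\Phi(2^{-j})$. For $|\lambda|\le\pi$, summation by parts and the doubling property of $\Phi$ give

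$$|\hat\psi^{(j)}(\lambda)|\le C2^j(1+2^j|\lambda|)^{-2m-2},\qquad\Phi(|\lambda|)\le C\Phi_j(1+2^j|\lambda|)^{2m}.$$

Consequently $\langle|\hat\psi^{(l)}\hat\psi^{(j)}|\,\Phi(|\lambda|)\rangle\le C2^l\Phi_j$ for $l\le j$.

Let $\Sigma=\sum_j2^{-j}/\Phi_j$, so that $\Sigma\ge cJ(L)$ by doubling. The sequence

$$\psi^\circ=\Sigma^{-1}\sum_j2^{-j}\Phi_j^{-1}\psi^{(j)}$$

has $\psi_0^\circ=1$ and $\|\psi^\circ\|_1\le CL$. It is supported in $[-L,L]\subset[-1/h,1/h]$, and

$$\langle|\hat\psi^\circ|^2\Phi(|\lambda|)\rangle\le\frac C{\Sigma^2}\sum_{l\le j}\frac{2^{-j}}{\Phi_l}\le\frac C\Sigma .$$

Take $\psi_k=\psi_k^\circ\cos(k\lambda_0)$. Then $\hat\psi(\lambda)$ is the average of $\hat\psi^\circ(\lambda-\lambda_0)$ and $\hat\psi^\circ(\lambda+\lambda_0)$. Since $S$ is even, the upper bound in Assumption (S) also holds with $-\lambda_0$ in place of $\lambda_0$. Hence $V(h)\le C/J(L)+ChL^2$, and (3.3) completes the proof. ∎

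### 7.3. Proofs of Theorem 4.1 and Proposition 4.1

An *extension* of a finite sequence is a square summable sequence that begins with it. The first lemma is a form of Le Cam's two-point method.

**Lemma 7.1.** *Let the noise be Gaussian with $S>0$ a.e. Fix a design and $g\in\mathcal H$ with $g(x^0)=8\varepsilon$. Suppose that for every $N$ the sequence $(g(x_t))_{t\le N}$ has an extension $v$ with $E\langle|\hat v|^2/S\rangle\le N\iota$. Then every plan with MSE at most $\varepsilon^2$ at both $f=0$ and $f=g$ satisfies $E_0\tau\ge3/(64\iota)$.*

*Proof.* Put $N=\lfloor1/(16\iota)\rfloor$. The case $N=0$ is trivial. Let $\Gamma$ be the covariance matrix of $\delta_1,\dots,\delta_N$, and let $\mathbf g=(g(x_t))_{t\le N}$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\mathbf g^\top\Gamma^{-1}\mathbf g=\sup_{w\in\mathbb R^N\setminus\{0\}}\frac{(w^\top\mathbf g)^2}{\langle|\hat w|^2S\rangle}\le\langle|\hat v|^2/S\rangle .$$

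The Kullback–Leibler divergence between the two laws of the first $N$ observations is therefore at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. If $f^*$ is the estimator of the plan, Chebyshev's inequality gives

$$P_0(\tau\le N)\le P_0(|f^*|\ge4\varepsilon)+P_g(\tau\le N,\ |f^*|<4\varepsilon)+\tfrac18\le\tfrac1{16}+\tfrac1{16}+\tfrac18 .$$

Thus $E_0\tau\ge3(N+1)/4$. ∎

Fix a $C^\infty$ function $b$ supported in $[-1,1]$ with $b(0)=1$, $|b|\le1$ and $\int b=0$. Put

$$b_h(x)=b\big((x-x^0)/(Bh)\big).$$

If the constant $B$ is large enough, then $16\varepsilon b_h\in\mathcal H$ for all small $\varepsilon$.

*Proof of Proposition 4.1.* If $\langle1/S\rangle=\infty$, apply Theorem 3.1 and (3.2). Otherwise take independent uniform regressors, $g=8\varepsilon b_h$, and the extension by zeros. The variables $g(x_t)$ are independent and centred, so Lemma 7.1 applies with $\iota=C\varepsilon^2h\langle1/S\rangle$. ∎

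The next lemma shapes the spectrum of a martingale difference sequence by an arbitrarily weak predictable correction. A single linear filter cannot do this, because its response to an unlucky run of inputs is too large. We use a sequence of progressively slower filters and send each input to the fastest one that is not overloaded.

**Lemma 7.2.** *Let Assumption (S) hold, and let $\eta>0$. For every $L\ge1$ there are real Borel functions $u_t=u_t(\xi_1,\dots,\xi_{t-1})$ of inputs in $[-1,1]$ with the following properties.*

1. *For all inputs, $|u_t|\le\eta/L$.*

2. *Suppose $(\xi_t)$ is a martingale difference sequence with $|\xi_t|\le1$ and $E(\xi_t^2|\mathcal F_{t-1})\le s$ for a constant $s\le1/L$. Then for every $N$ the sequence $(\xi_t+u_t)_{t\le N}$ has an extension $v$ with*
$$E\langle|\hat v|^2/S\rangle\le CNsJ(L).$$

*The constant $C$ depends only on $\eta$ and on the quantities in Assumption (S).*

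*Proof.* Let $j_0\ge1$ be an integer to be chosen. For $j\ge j_0$ put $d_j=2^{-j}/L$ and $r_j=1-d_j$. With $\zeta$ ranging over $\{e^{-\mathrm i\lambda}:\lambda\in Z\}$, define

$$H_{j,\zeta}(z)=\frac{d_j\zeta z}{1-r_j\zeta z},\qquad A_j(z)=\prod_\zeta(1-H_{j,\zeta}(z))^m=\prod_\zeta\Big(\frac{1-\zeta z}{1-r_j\zeta z}\Big)^m .$$

Power series act on sequences by convolution, with $z$ as the unit delay. The coefficients of each $H_{j,\zeta}$ have $\ell_1$ norm one. Those of $A_j$ are real, because $Z=-Z$, and $A_j(0)=1$.

*Construction.* The input $\xi_t$ is assigned to a channel $j_t$ as follows. Write $\xi_t^{(j)}=\xi_t\mathbf 1\{j_t=j\}$ and $y^{j,\zeta}=H_{j,\zeta}\xi^{(j)}$, that is,

$$y_1^{j,\zeta}=0,\qquad y_{t+1}^{j,\zeta}=\zeta\big(r_jy_t^{j,\zeta}+d_j\xi_t^{(j)}\big).$$

Let $j_t$ be the least $j\ge j_0$ such that $\max_\zeta|y_t^{j,\zeta}|\le2^{-j/4}/L$. It exists, since an unused channel qualifies. It depends only on $\xi_1,\dots,\xi_{t-1}$. Set

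$$u_t=\sum_{j\ge j_0}\big((A_j-1)\xi^{(j)}\big)_t .$$

*Size of the correction.* A channel above its threshold receives no input, and one input adds at most $d_j$ to $|y^{j,\zeta}|$. By induction, $|y_t^{j,\zeta}|\le2\cdot2^{-j/4}/L$ for all $t$.

The series $A_j-1$ is a signed sum of fewer than $2^{m|Z|}$ non-empty products of the $H_{j,\zeta}$. In each product, the first factor maps $\xi^{(j)}$ to some $y^{j,\zeta}$, and the remaining factors do not increase the supremum norm. Thus

$$|u_t|\le2^{m|Z|+1}L^{-1}\sum_{j\ge j_0}2^{-j/4}.$$

This is at most $\eta/L$ for a suitable $j_0$ that does not depend on $L$.

*Slow channels are rarely used.* The real and imaginary parts of $y_t^{j,\zeta}$ are sums of martingale differences bounded by $d_j$. Their total conditional variance is at most $sd_j^2/(1-r_j^2)\le d_j/L$. Apply (7.1) with $\theta=\pm2^{j/2}L$, for which $|\theta|d_j\le1$ and $\theta^2d_j/L=1$. We obtain

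$$P(j_t>j)\le P\big(\max_\zeta|y_t^{j,\zeta}|>2^{-j/4}/L\big)\le4e|Z|\exp(-2^{j/4}/2).$$

In particular, $E\,4^{mj_t}\le C$ uniformly in $t$ and $L$.

*Spectral cost.* For $|z|=1$,

$$\Big|\frac{1-\zeta z}{1-r_j\zeta z}\Big|\le\min\{2,\ |1-\zeta z|/d_j\}.$$

Hence $|A_j(e^{\mathrm i\lambda})|\le C2^{mj}\min\{1,L\operatorname{dist}(\lambda,Z)\}^m$, and

$$\langle|A_j|^2/S\rangle\le C4^{mj}\int_0^\pi\frac{\min\{1,Lu\}^{2m}}{\Phi(u)}\,du\le C4^{mj}J(L).\tag{7.7}$$

For the last step, doubling bounds the integral over $(0,1/L)$ by $C/(L\Phi(1/L))$, which is at most $C\int_{1/L}^{2/L}du/\Phi(u)$.

The sequence $v$ defined by

$$\hat v(\lambda)=\sum_{t\le N}\xi_te^{\mathrm it\lambda}A_{j_t}(e^{\mathrm i\lambda})$$

is an extension of $(\xi_t+u_t)_{t\le N}$. The summands are orthogonal because $j_t$ is predictable. By (7.7),

$$E\langle|\hat v|^2/S\rangle\le CsJ(L)\sum_{t\le N}E\,4^{mj_t}\le CNsJ(L).\qquad∎$$

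*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1 and Proposition 3.1.

For the lower bound, fix a $C^\infty$ function $\ell$ with compact support in $(0,1)\setminus\{x^0\}$ such that $|\ell|\le1/2$, $\int\ell=0$ and $\sigma^2=\int\ell^2>0$. Put

$$L=L(h),\qquad g=8\varepsilon(b_h+\ell/L),\qquad\eta=\min\{1/4,\ \sigma^2(1-c_x),\ \sigma^2(C_x-1)\}.$$

For small $\varepsilon$, the supports of $b_h$ and $\ell$ are disjoint subsets of $[0,1]$, we have $g\in\mathcal H$, and $g(x^0)=8\varepsilon$.

We define the design recursively, using Lemma 7.2 twice. Let $u_t$ be the correction with parameter $L$ for inputs $\xi$, and let $u_t'$ be the correction with parameter $1$ for inputs $\xi'$. Given the past, draw $x_t$ from the density

$$\phi_t(x)=1+\sigma^{-2}(Lu_t+u_t')\,\ell(x),\qquad x\in[0,1],$$

and then set

$$\xi_t=b_h(x_t),\qquad\xi_t'=\ell(x_t)-Lu_t-u_t'.$$

Since $|Lu_t+u_t'|\le2\eta$, the design belongs to $\mathcal X$ and both inputs lie in $[-1,1]$.

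Both input sequences are martingale differences, because $\int b_h\phi_t=0$ and $\int\ell\phi_t=Lu_t+u_t'$. Moreover, $E(\xi_t^2|\mathcal F_{t-1})\le2Bh\le1/L$ for small $\varepsilon$. By construction,

$$g(x_t)=8\varepsilon\big[(\xi_t+u_t)+L^{-1}(\xi_t'+u_t')\big].$$

Combining the two extensions from Lemma 7.2, we see that Lemma 7.1 applies with

$$\iota=C\varepsilon^2\big(hJ(L)+L^{-2}J(1)\big).$$

By (3.3), $\iota\le C\varepsilon^2/L^2$. Hence $E_0\tau\ge cL^2/\varepsilon^2$. ∎

### 7.4. Proof of Theorem 4.2

The upper bound is assertion 2 of Theorem 3.1. For the lower bound we use linear feedback together with a mean square small-gain argument, as in control over unreliable channels (Elia, 2005).

Put $\alpha=1-\sqrt{c_x}$. Choose a compactly supported $C^\infty$ density $\phi\le1$ that equals $\sqrt{c_x}$ on $[0,1]$. For every $s\in\mathbb R$, the density

$$\phi^s(x)=(1-\alpha)\phi(x)+\alpha\phi(x-s)$$

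satisfies (2.1) on $[0,1]$, and its derivatives of each order are bounded uniformly in $s$.

Let $G(x)=b_h(x)+\sqrt h\,(x-x^0)$ and $g=8\varepsilon G$. Since $\beta\ge1$, we have $g\in\mathcal H$ for small $\varepsilon$. The function $\mu(s)=\int G\phi^s$ satisfies, uniformly in $s$,

$$\mu(s)=\alpha\sqrt h\,s+O(\sqrt h),\qquad\mu'(s)=\alpha\sqrt h+O(h).$$

For small $h$ it is therefore an increasing bijection of $\mathbb R$. For $s=\mu^{-1}(u)$ we have

$$hs^2\le C(h+u^2),\qquad\int G^2\phi^s\le Ch(1+s^2)\le C_0(h+u^2),\tag{7.8}$$

with $C_0$ free of $\varepsilon$.

For $\theta>0$ let $S_\theta=\min\{1,S/\theta\}$. This function is even and bounded, and its logarithm is integrable. By Szegő's factorization theorem (Grenander and Szegő, 1958), there is a series $A(z)=1+\sum_{k\ge1}a_kz^k$ with real square summable coefficients such that

$$|A(e^{\mathrm i\lambda})|^2=S_\theta(\lambda)\exp(-\langle\log S_\theta\rangle)\quad\text{a.e.}$$

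It follows that $\langle|A|^2/S\rangle<\infty$ and $1+\sum a_k^2\le\exp(-\langle\log S_\theta\rangle)$. By dominated convergence, the last bound tends to one as $\theta\to0$. Fix $\theta$ so that $\sum a_k^2\le1/(2C_0)$.

Define the design recursively by

$$u_t=\sum_{k=1}^{t-1}a_k\xi_{t-k},\qquad\phi_t=\phi^{\mu^{-1}(u_t)},\qquad\xi_t=G(x_t)-u_t .$$

The $\xi_t$ are martingale differences, and (7.8) gives

$$E\xi_t^2\le C_0h+\tfrac12\max_{k<t}E\xi_k^2 .$$

By induction, $E\xi_t^2\le2C_0h$ and $Eu_t^2\le h$. The first inequality in (7.8) then shows that $\sup_tEx_t^2\le C$.

Finally,

$$\hat v(\lambda)=8\varepsilon A(e^{\mathrm i\lambda})\sum_{t\le N}\xi_te^{\mathrm it\lambda}$$

defines an extension of $(g(x_t))_{t\le N}$ with $E\langle|\hat v|^2/S\rangle\le CN\varepsilon^2h$. Lemma 7.1 yields $E_0\tau\ge c/(h\varepsilon^2)$. ∎

### 7.5. Proof of Proposition 5.1

We use a sample of fixed size $4n$. For a partition of $[0,1]$ into cells of equal length $H$, let

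$$\Pi_H(x,y)=H^{-1}P_{Q(x)}(x)^\top P_{Q(x)}(y).$$

This is the kernel of the orthogonal projection onto piecewise polynomials of degree at most $p$. It satisfies

$$\int\Pi_H(x,y)\,dy=1,\qquad\int\Pi_H(x,y)^2dy\le\frac CH,\qquad\Big|\int\Pi_H(x,y)f(y)\,dy-f(x)\Big|\le CH^\beta .$$

Take the pilot $\tilde f(x)=n^{-1}\sum_{t\le n}\Pi_\rho(x,x_t)Y_t$ with $\rho\asymp n^{-1/(2\beta+1)}$. Put $D=f-\tilde f$ and $r=n^{-2\beta/(2\beta+1)}$. Since $S$ is bounded and $\mathcal H$ is uniformly bounded on $[0,1]$,

$$\sup_{x\in[0,1]}ED(x)^2\le C\big(\rho^{2\beta}+(n\rho)^{-1}\big)\le Cr .$$

Choose $\psi$ that attains $V(r)$ up to a factor of two. For large $n$ it is supported in $[-n,n]$. Let $I=\{2n+1,\dots,3n\}$, $\Pi=\Pi_H(x^0,\cdot)$, $z_t=\Pi(x_t)-1$ and $\tilde\delta_t=Y_t-\tilde f(x_t)$. Define

$$\bar f=\int\Pi\tilde f+\frac1n\sum_{t\in I}\Big[\tilde\delta_t+z_t\sum_k\psi_k\tilde\delta_{t+k}\Big].$$

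Then

$$\begin{aligned}\bar f-\int\Pi f={}&\Big[\frac1n\sum_{t\in I}\Pi(x_t)D(x_t)-\int\Pi D\Big]+\frac1n\sum_{t\in I}\delta_t\\&+\frac1n\sum_{t\in I}z_t\sum_k\psi_k\delta_{t+k}+\sum_{k\ne0}\frac{\psi_k}n\sum_{t\in I}z_tD(x_{t+k}).\end{aligned}$$

Given $\Delta$ and $x_1,\dots,x_n$, the remaining regressors are independent and uniform, with $Ez_t=0$ and $Ez_t^2\le C/H$. The first three terms therefore have second moments at most

$$\frac{Cr}{nH},\qquad\frac Cn,\qquad\frac{C\langle|\hat\psi|^2S\rangle}{nH}.$$

In the fourth term, fix $k\ne0$. For $t\ne t'$, one of $t,t'$ differs from the other three of the indices $t,t',t+k,t'+k$. Hence the variables $z_tD(x_{t+k})$, $t\in I$, are orthogonal. By Minkowski's inequality, the fourth term has second moment at most $Cr\|\psi\|_1^2/(nH)$. Altogether,

$$E(\bar f-f(x^0))^2\le C\Big(H^{2\beta}+\frac{V(r)}{nH}+\frac1n\Big).$$

Proposition 3.1 gives $V(r)\le Cr^\nu$. Take $H\asymp\varepsilon^{1/\beta}$ with a small constant and $n\asymp\varepsilon^{-\chi_0}$ with a large one. The MSE is then at most $\varepsilon^2$.

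It remains to check that $\chi_0<\chi$. We have $\chi=(2\beta+1-\nu)/\beta>2$, and, since $\beta\ge1$ and $0<\nu<1$,

$$(2\beta+1-\nu)(2\beta+1+2\beta\nu)-(2\beta+1)^2=\nu(4\beta^2-1-2\beta\nu)>0.\qquad∎$$
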